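# The optimal cost of random pickup and delivery problems with incompatibility constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-vehicle pickup and delivery problem in which some pairs of the $n$ requests may not be on board together. Each pair is incompatible independently with probability $p$, where $np\to\infty$ and $p$ stays bounded away from 1. With independent uniform arc costs in $[0,1]$, the optimum has order $\sqrt{np}$, and it is asymptotic to $\sqrt{np}$ when $p\to0$. With uniform locations in the unit square, there is a transition at $p=n^{-1/3}$. Below it the optimum has order $n^{3/4}p^{1/4}$, and above it we obtain an exact asymptotic formula. When $p=n^{-o(1)}$, this formula is $0.5214\ldots$ times the chromatic number of the incompatibility graph, and the linear relaxation with all coloring inequalities has vanishing relative gap.

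*Keywords:* Pickup and delivery; Incompatibility; Probabilistic analysis; Graph coloring

## 1. Introduction

In the one-to-one pickup and delivery problem, a vehicle carries $n$ goods, each from its own origin to its own destination. Factorovich, Méndez-Díaz and Zabala (2020) added a graph $I$ whose edges join goods that may never travel together. The result is the *Pickup and Delivery Problem with Incompatibilities* (PDPI).

Their work ties PDPI to vertex coloring in two ways. For specially chosen 0/1 costs, the optimum equals $\chi(I)-1$. On random Euclidean instances with up to 20 requests, cuts built from chromatic numbers close much more of the root gap than any other family. This leaves open how much incompatibility costs on natural instances, and whether coloring determines that cost.

We answer these questions asymptotically for the two random families used in their experiments, with $I=G(n,p)$, $np\to\infty$ and $p$ bounded away from 1.

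- With independent uniform costs, the optimum has order $\sqrt{np}$, far below $\chi(I)$. If $p\to0$, the leading constant is exactly 1.
- With Euclidean costs and fixed $p$, the optimum is asymptotic to $0.5214\ldots\,\chi(I)$, and the coloring cuts are asymptotically exact.
- With Euclidean costs and $p=n^{-a}$, $0<a<1/3$, this formula acquires a factor $(1-a)/(1-3a)$. For $1/3\le a<1$, the optimum has order $n^{3/4}p^{1/4}$, far above $\chi(I)$.

Section 2 reviews related work and Section 3 states the theorems. Section 4 contains the counting arguments common to both families. Sections 5 and 6 treat Euclidean and random costs, and Section 7 concludes.

We finish this section with notation. We write $\chi$ for the chromatic number, $\alpha$ for the stability number, $I[R]$ for an induced subgraph, and $(x)_j=x(x-1)\cdots(x-j+1)$. An event holds *w.h.p.* if its probability tends to 1. For random variables, $X\sim Y$ means $X/Y\to1$ in probability. The letter $C$ denotes constants that may change from line to line.

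## 2. Literature review

The probabilistic analysis of Euclidean routing goes back to Beardwood et al. (1959). Without loading restrictions, the planar pickup and delivery optimum has order $\sqrt n$ (Stein, 1978). Treleaven et al. (2012) analyze vehicles of capacity one, and Olsen (2016) considers larger capacities. Gupta et al. (2010) separate preemptive from non-preemptive capacitated routes in the plane by a factor of about $n^{1/8}$. This is a capacitated counterpart of the exponent in Theorem 2(b) at $p=n^{-1/2}$. We also use the classical lower bound that divides total distance by load (Haimovich and Rinnooy Kan, 1985). In these models the capacity is given. In PDPI the usable load has to be determined, and it can be smaller than $\alpha(I)$.

With independent uniform costs, the asymmetric traveling salesman optimum tends to $\pi^2/6$ (Karp, 1979; Aldous, 2001). Frankston et al. (2021) bound the minimum weight in any well-spread family up to an absolute constant. Kahn et al. (2021) refine their fragmentation method by counting components. Zhukovskii (2025) uses fragmentation to obtain sharp thresholds for many regular spanning subgraphs of fixed degree, and is the closest work in method to Section 6. We use fragmentation in the planted form of Mossel et al. (2022), which goes back to Achlioptas and Coja-Oghlan (2008). The additional difficulty here is that the shape of the route must be chosen, and that each request must avoid an unbounded number of possible conflicts in a second random graph.

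We know of no earlier asymptotic analysis of the optimal cost of PDPI.

## 3. Formal definition and main results

Request $i\in\{1,\dots,n\}$ has a pickup vertex $i$ and a delivery vertex $i+n$. A *route* on a set of requests orders their vertices so that each pickup precedes its delivery. Two requests *overlap* if they are on board at the same time. The route is *feasible* if no overlapping pair is an edge of $I$. We denote by OPT the minimum cost of a feasible route on all requests, from a depot $s$ to a depot $t$. The two depot arcs cost $O(1)$, and we ignore them outside Section 5.3.

Let $I=G(n,p)$ be independent of the costs. Throughout, we assume
$$np\to\infty,\qquad p\le p_0<1,$$
and constants may depend on $p_0$. Put
$$q=1-p,\qquad \lambda=-\ln q=\Theta(p),\qquad D=\sqrt{np},\qquad d=\sqrt D.$$

In the *random cost model*, arc costs are independent and uniform in $[0,1]$. In the *Euclidean model*, vertices are independent uniform points of $[0,1]^2$ and costs are distances. After an affine change of costs, these model Set2 and Set1 of Factorovich et al. (2020). Let $\mu=0.5214\ldots$ be the mean distance between two uniform points of the square.

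**Theorem 1.** *In the random cost model, w.h.p.*
$$(1-o(1))\sqrt{nq\lambda}\le \mathrm{OPT}\le C\sqrt{np}.$$
*If moreover $p\to0$, then $\mathrm{OPT}\sim\sqrt{np}$.*

**Theorem 2.** *Consider the Euclidean model.*

*(a) If $np^3\to\infty$, then*
$$\mathrm{OPT}\sim\frac{\mu n\lambda}{2\ln(np^3)}\sim\mu\,\frac{\ln(np)}{\ln(np^3)}\,\chi(I).$$

*(b) If $np^3=O(1)$, then w.h.p. $\mathrm{OPT}=\Theta(n^{3/4}p^{1/4})$.*

The second equivalence in (a) is the theorem of Bollobás (1988) and Łuczak (1991a): if $rp\to\infty$ and $p\le p_0$, then
$$\chi(G(r,p))\sim\frac{r\lambda}{2\ln(rp)}.\tag{1}$$

For a vertex set $S$, let $P(S)$ be the set of requests with pickup in $S$ and delivery outside $S$. Let LP be the minimum cost of a nonnegative arc vector $x$ that satisfies the degree equations of an $s$–$t$ Hamiltonian path and the *coloring inequalities*
$$\sum_{i,j\in S}x_{ij}\le |S|-\chi(I[P(S)])-1.\tag{2}$$
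Here $S$ ranges over the sets with $t\in S$, $s\notin S$ and at least one edge in $I[P(S)]$. These inequalities are valid (Factorovich et al., 2020, Proposition 6), so $\mathrm{LP}\le\mathrm{OPT}$.

**Theorem 3.** *In the Euclidean model with $np^3\to\infty$, w.h.p.*
$$\frac{\mathrm{LP}}{\mathrm{OPT}}\ge\frac{\ln(np^3)}{\ln(np)}-o(1).$$
*In particular, $\mathrm{LP}\sim\mathrm{OPT}$ if $p=n^{-o(1)}$.*

## 4. Counting routes

A *pattern* is a perfect matching of the positions $1,\dots,2u$, and its pairs are called *chords*. A route on $u$ requests is a pattern whose chords are labeled with distinct requests. The pattern determines the load at each moment and the number ov of overlapping pairs. The next bound uses the usual encoding of matchings by weighted lattice paths (Flajolet, 1980).

**Proposition 1.** *At most $(4H)^u$ patterns with $u$ chords have load at most $H$ throughout. For $0<x<1$, the sum of $x^{\mathrm{ov}}$ over all patterns with $u$ chords is at most $\big(4/(ex\ln(1/x))\big)^u$.*

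**Proof.** There are at most $4^u$ choices for the pickup positions, and they determine the loads. A delivery made at load $h$ can close any of $h$ chords. If each overlapping pair is charged to its earlier delivery, this delivery is charged $h-1$ pairs. Finally, $hx^{h-1}\le1/(ex\ln(1/x))$ for all $h$. □

A fixed route with $M$ arcs costs at most $L$ with probability at most
$$\frac{L^M}{M!}\ \text{ (random costs)},\qquad \frac{(2\pi)^ML^{2M}}{(2M)!}\ \text{ (Euclidean)}.\tag{3}$$
These are the volumes of $\{\sum|y_i|\le L\}$ in $\mathbb R_+^M$ and in $(\mathbb R^2)^M$.

**Proposition 2.** *W.h.p., $\mathrm{OPT}\ge(1-o(1))\sqrt{nq\lambda}$ in the random cost model, and $\mathrm{OPT}\ge(2/\sqrt{\pi e}-o(1))(n^3q\lambda)^{1/4}$ in the Euclidean model.*

**Proof.** A route is feasible with probability $q^{\mathrm{ov}}$. Hence the expected number of feasible routes is at most $n!\,(4/(eq\lambda))^n$. Multiply by (3) with $M=2n-1$ and $L\ge1$. By Stirling's formula, the expected number of feasible routes of cost at most $L$ is at most
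$$n^{O(1)}\Big(\frac{L^2}{nq\lambda}\Big)^n\qquad\text{and}\qquad n^{O(1)}\Big(\frac{\pi^2e^2L^4}{16n^3q\lambda}\Big)^n,$$
respectively. Markov's inequality finishes the proof. □

We also need two properties that hold for all subsets of requests at once.

**Proposition 3.** *W.h.p., for every set $R$ of requests:*

*(i) if $|R|\ge d/p$, then $I[R]$ has at most $(1+d^{-1/3})p|R|^2/2$ edges;*

*(ii) $\chi(I[R])\le7(p|R|+d)$.*

**Proof.** For $r\ge d/p$ there are at most $(en/r)^r\le(ed^3)^r$ sets of size $r$. By the Chernoff bound, each violates (i) with probability at most $\exp(-d^{1/3}r/6)$. The sum over $r$ tends to 0.

For (ii), put $y=3(pr+d)$, so that $epr/(2y)<1/2$. The probability that some $r$-set spans at least $yr$ edges is at most
$$\Big[\frac{en}{r}\Big(\frac{epr}{2y}\Big)^{y}\Big]^r\le\big(e^2d^42^{-3d}\big)^r.$$
The sum over $r\ge1$ tends to 0. Thus every subgraph of $I[R]$ has average degree below $6(p|R|+d)$, and greedy coloring gives (ii). □

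## 5. Euclidean instances

### 5.1. Routes from colorings

Divide the square into $g^2$ equal square *zones*. A *class* is the set of requests with a given pickup zone and a given delivery zone, so there are $g^4$ classes.

**Proposition 4.** *Suppose that a set of $u$ requests meets every class in an $m$-colorable set. Then it has a feasible route of length at most*
$$mg^4(\mu+\sqrt2/g)+Cg\sqrt{mu}.$$

**Proof.** Make one trip for each class and color, including empty ones. The trip starts at the center of the pickup zone and makes a closed tour through its pickups. It then moves to the center of the delivery zone and makes a closed tour through its deliveries.

There are $m$ trips for every ordered pair of centers, so an Euler circuit joins them at no extra cost. The moves between centers have total length at most $mg^4(\mu+\sqrt2/g)$. A trip with $a$ requests has local tours of length at most $C\sqrt a/g$ (Few, 1955). By Cauchy–Schwarz, these add up to at most $(C/g)\sqrt{mg^4u}$. Skipping the centers does not increase the length. □

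Taking $g=1$ and $m=\chi(I[Z])\le|Z|$, Proposition 3(ii) gives the following.

**Corollary 1.** *W.h.p., every set $Z$ of requests has a feasible route of length $O(|Z|\sqrt p+\sqrt{dn})$.*

### 5.2. The optimal length

**Proof of Theorem 2(b).** Proposition 2 gives the lower bound. For the upper bound take $g=\lceil(2np)^{1/4}\rceil$. The expected number of cycles of $I$ that lie within one class is at most
$$\sum_{j\ge3}(np)^jg^{-4(j-1)}\le g^4.$$
Let $Z$ contain one request from each such cycle. Proposition 4 with $m=2$ serves the other requests at cost $O(np+n^{3/4}p^{1/4})$. Since $p\to0$, Corollary 1 serves $Z$ w.h.p. at cost $o(np)+O(\sqrt{dn})$. All these terms are $O(n^{3/4}p^{1/4})$ when $np^3=O(1)$. □

**Proof of Theorem 2(a).** Put $\Lambda=\ln(np^3)$ and $k=2\Lambda/\lambda$. We must show that $\mathrm{OPT}\sim\mu n/k$. Fix $0<\varepsilon<1$.

*Upper bound.* Take $g=\lceil\Lambda/\sqrt p\,\rceil$ and $r=n/g^4$. Then $rp\sim e^\Lambda/\Lambda^4$, and $r\ge n^{1/4}$ for large $n$. By the Chernoff bound, w.h.p. every class has at most $r'=\lceil r+r^{2/3}\rceil$ requests. Fix such locations.

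Let $m=\lfloor(1+\varepsilon)r/k\rfloor$. As in Łuczak (1991b), let $Y$ be the least number of vertices whose removal makes $G(r',p)$ $m$-colorable. By (1), $\Pr(Y=0)\ge1/2$. Vertex exposure gives $\operatorname{Var}Y\le r'$, so Chebyshev's inequality gives $\mathbb EY\le\sqrt{2r'}$.

Hence all classes become $m$-colorable after removing a set $Z$ with $\mathbb E|Z|=O(n/\sqrt r)$. Both $n\sqrt{p/r}=np/\sqrt{rp}$ and $\sqrt{dn}\le n^{5/8}$ are $o(n/k)$. By Corollary 1, w.h.p. $Z$ is served at cost $o(n/k)$. Proposition 4 serves the rest at cost at most
$$\frac nk\Big((1+\varepsilon)\mu+o(1)+\frac{C\sqrt k}{g}\Big),$$
and $\sqrt k/g=O(\Lambda^{-1/2})\to0$.

*Lower bound.* Since $\mu<1$, it suffices to consider feasible routes of length at most $L=n/k$. Call a request *crowded* if it is on board at a moment when the load exceeds $(1+\varepsilon)k$. All requests on board at that moment are crowded. So if there are $u$ crowded requests, deleting the others leaves a feasible route of length at most $L$ with
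$$\mathrm{ov}\ge u\big((1+\varepsilon)k-1\big)/2.$$

Put $\theta=\varepsilon/4$, so that $(1-\theta)(1+\varepsilon)\ge1+\varepsilon/2$. For a pattern with this many overlaps,
$$q^{\mathrm{ov}}\le q^{\theta\,\mathrm{ov}}\big(Ce^{-(1+\varepsilon/2)\Lambda}\big)^u.$$
If $u\ge\varepsilon n$, then $L/u\le Cp/\varepsilon$. Apply (3) and Proposition 1 with $x=q^\theta$. The expected number of such routes on $u$ requests is at most
$$n^{O(1)}\Big(C_\varepsilon\, n\cdot\frac1p\cdot p^4\cdot e^{-(1+\varepsilon/2)\Lambda}\Big)^u=n^{O(1)}\big(C_\varepsilon e^{-\varepsilon\Lambda/2}\big)^u.$$
The sum over $u\ge\varepsilon n$ tends to 0. Thus w.h.p. every feasible route of length at most $L$ has fewer than $\varepsilon n$ crowded requests.

By the law of large numbers, the pickup-to-delivery distances of the other requests add up to at least $(\mu-\sqrt2\varepsilon-o(1))n$. At most $(1+\varepsilon)k$ of them are on board at once. The length is therefore at least $(\mu-\sqrt2\varepsilon-o(1))n/((1+\varepsilon)k)$. Let $\varepsilon\to0$. □

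### 5.3. Strength of the coloring inequalities

**Proof of Theorem 3.** Let $x$ be feasible for LP. For a half-plane $B$, let $S$ consist of $t$ and the pickup and delivery vertices in $B$. The out-degrees in $S$ add up to $|S|-1$. By (2), the arcs leaving $S$ have total weight at least
$$\chi(I[P(S)])-1\ge |P(S)|/\alpha(I)-1,$$
where subtracting 1 covers the case of an edgeless $I[P(S)]$. Each of these arcs goes from $B$ to its complement.

Integrate over the half-planes $\{y:\ y_1\cos\varphi+y_2\sin\varphi\le a\}$, with $0\le\varphi<2\pi$, $|a|\le\sqrt2$ and measure $\frac12\,d\varphi\,da$. The total measure is less than 9. The half-planes that contain a point $y$ of the square but not another point $y'$ have measure $|y-y'|$ (Crofton's formula). Therefore
$$\mathrm{LP}\ge\frac1{\alpha(I)}\sum_{i=1}^n\operatorname{dist}(i,i+n)-9.$$
The sum is asymptotic to $\mu n$. The bound $\Pr(\alpha(I)\ge j)\le(en/j)^jq^{j(j-1)/2}$ gives $\alpha(I)\le(2+o(1))\ln(np)/\lambda$ w.h.p. Now apply Theorem 2(a). □

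## 6. Random cost instances

It remains to prove the upper bounds in Theorem 1. We first obtain the right order for every subset of requests. We then build a distribution on routes that attains the count of Proposition 1 up to a factor $e^{o(n)}$, and use it to serve almost all requests at the sharp cost.

### 6.1. Two tools

A random subset $X$ of a finite set is *$\beta$-spread* if $\Pr(F\subseteq X)\le\beta^{|F|}$ for every $F$.

**Spread theorem** (Frankston et al., 2021, Theorem 1.7). *There is an absolute constant $K$ with the following property. Let $X$ be $\beta$-spread, with rational probabilities and at most $m$ elements. Give the ground set independent uniform weights in $[0,1]$. Then the least weight of a possible value of $X$ has expectation at most $Km\beta$. It is at most $Km\beta$ with probability tending to 1 as $m\to\infty$.*

The second tool is the standard *splitting* of costs. Let $\xi_1,\xi_2,\dots$ be independent uniform cost vectors, and let $\theta_j>0$ be *shares* with $\sum\theta_j\le1$. On each arc, $\Pr(\min_j\xi_j/\theta_j\le y)\le y$. We may therefore couple the true costs so that they are at most $\xi_j/\theta_j$ for every $j$.

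### 6.2. Plans

A *plan* has $N$ *slots*, each with a pickup token and a delivery token. The tokens are divided into a sequence of *blocks*, with each pickup token in an earlier block than its delivery token. Ordering each block independently and uniformly gives a random pattern. Labeling the slots with distinct requests then gives a route.

Two slots are *neighbors* if their intervals of blocks, ends included, intersect. A labeling is *clean* if neighbors receive compatible requests. Clean labelings give feasible routes.

Let $b_\ell$ be the size of block $\ell$. For $\ell\ne\ell'$, let $m_{\ell\ell'}$ be the number of slots with a token in each of the two blocks. A nonempty interval of positions is *closed* if no chord has exactly one end in it. A *$(\kappa,T)$-plan* has the following two properties:

- $m_{\ell\ell'}\le b_\ell b_{\ell'}/\kappa$ for all $\ell\ne\ell'$.
- For all orders of the blocks, every closed interval contains at least $T$ chords.

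Let $F$ be a set of $f$ arcs of a route, and let $v$ be the number of requests that it touches. Then $F$ divides the $2v$ vertices of these requests into $c=2v-f$ directed paths, possibly single vertices, which we call *pieces*. Form a multigraph on the pieces with one edge for each of the $v$ requests, joining the pieces of its two vertices. Its components are the *clusters* of $F$. A *placement* assigns disjoint intervals of positions to the pieces, and so prescribes $v$ chords and their labels.

**Proposition 5.** *Let $A\ge1$, and consider a $(\kappa,T)$-plan with $N\le r$ and $\kappa\le r\le\kappa A^T$. Label it at random, independently of the orders, so that any $v$ given slots receive given labels with probability at most $(A/r)^v$. Then the arc set of the route is $C_A/\sqrt{r\kappa}$-spread.*

**Proof.** For positions $x,y$ in different blocks $\ell,\ell'$, put $\psi(x,y)=m_{\ell\ell'}/(b_\ell b_{\ell'})$. Put $\psi=0$ within a block. Then $\sum_y\psi(x,y)=1$ and $\psi\le1/\kappa$. Since $(b)_j\ge(b/e)^j$, given disjoint pairs $(x,y)$ are all chords with probability at most $\prod e^2\psi(x,y)$.

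We sum over the placements of $F$, ignoring disjointness. Consider a cluster with $f_i$ arcs, $v_i$ requests and $c_i$ pieces, and choose a rooted spanning tree of it. The root has at most $2r$ positions. Bound $\psi$ by $1/\kappa$ on the $v_i-c_i+1$ edges outside the tree, and sum over the positions of the other pieces from the leaves upward. The cluster contributes at most
$$2r\Big(\frac{e^2A}{r}\Big)^{v_i}\kappa^{-(v_i-c_i+1)}=2(e^2A)^{v_i}(r\kappa)^{-f_i/2}\Big(\frac r\kappa\Big)^{1-c_i/2}.$$
If $c_i\ge2$, the last factor is at most 1. If $c_i=1$, the piece must occupy a closed interval. This is impossible unless $v_i\ge T$, in which case the last factor is at most $A^{v_i}$. Since $v_i\le2f_i$, we may take $C_A=(2e^2A^2)^2$. □

### 6.3. The order of magnitude

**Proposition 6.** *Let $n$ be large and let $I$ satisfy Proposition 3. For every set $R$ of requests, the cheapest feasible route on $R$ has expected cost at most $C(\sqrt{p|R|}+d)$. Moreover, $\mathrm{OPT}\le CD$ w.h.p.*

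**Proof.** Suppose that $r=|R|\ge d/p$. We first serve a fixed fraction of $R$ at expected cost $O(\sqrt{pr})$.

Take $T$ groups of $a$ slots. Let $U_j$ and $V_j$ be the blocks of pickup and delivery tokens of group $j$, in the order
$$U_1,\ U_2,\ V_1,\ U_3,\ V_2,\ \dots,\ U_T,\ V_{T-1},\ V_T.$$
Neighbors lie in equal or consecutive groups. A closed interval that contains a chord of group $j$ contains $V_{j-1}$ and $U_{j+1}$, when they exist. It therefore contains a chord of every group, so this is an $(a,T)$-plan.

Label the slots in order. Each label is uniform among the unused requests of a set $R'\subseteq R$ that are compatible with the labels of the earlier neighbors. We choose the parameters using Proposition 3(i).

- If $p\le1/100$, let $R'$ consist of the requests of degree at most $4pr$ in $I[R]$, so that $|R'|\ge r/2$. Take $a=\lfloor1/(100p)\rfloor$ and $T=\lfloor r/(10a)\rfloor$. Each step has at least $r/2-8apr-aT\ge r/4$ choices.
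- If $p>1/100$, the complement of $I[R]$ has at least $\gamma r^2$ edges, where $\gamma=(1-p_0)/4$. Let $R'$ induce a subgraph of this complement with minimum degree at least $\gamma r$. Take $a=1$ and $T=\lfloor\gamma r/2\rfloor$. Each step has at least $\gamma r/2$ choices.

In both cases $aT=\Theta(r)$ and $a=\Theta(1/p)$, and Proposition 5 applies with a constant $A$. The spread theorem gives a feasible route on $aT$ requests of expected cost $O(r/\sqrt{ra})=O(\sqrt{pr})$.

Repeat on the remaining requests, using in round $j$ a fresh cost vector with share $1/(4j^2)$. The sizes decrease geometrically, so the total expected cost is $O(\sqrt{p|R|})$. After $O(\ln d)$ rounds, fewer than $d/p$ requests remain. By Proposition 3(ii), they split into at most $14d$ stable sets.

Use one more cost vector, with share $1/2$, and serve each stable set by a path through its pickups followed by a path through its deliveries. A uniform Hamiltonian path on $m$ vertices is $(e/m)$-spread, so each set has expected cost $O(1)$. Joining all partial routes takes $O(d)$ further arcs. This proves the first assertion.

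For the second, apply the high-probability part of the spread theorem to the first $j_0$ rounds, with $j_0$ fixed. W.h.p. they cost at most $CD$, where $C$ does not depend on $j_0$. The rest has expected cost at most $(\epsilon_{j_0}+o(1))D$, where $\epsilon_{j_0}\to0$ as $j_0\to\infty$. Apply Markov's inequality and let $j_0\to\infty$. □

### 6.4. A plan with almost the maximum number of routes

From now on $p\to0$ and $k=1/p$. Fix $\eta,\delta,\varepsilon\in(0,1/4)$. The $o(\cdot)$ terms may depend on these constants, but are uniform in everything else. Put
$$w=\big\lfloor\tfrac1{10}\ln\min(k,D)\big\rfloor,\qquad n_j=\lfloor kw^{-2}e^{-j/w}\rfloor\quad(2\le j\le w^2).$$
Then $w\to\infty$ and $\min_j n_j\to\infty$. Moreover,
$$h:=\sum_j n_j\sim k/w,\qquad\sum_j jn_j\sim k,\qquad H:=\sum_j(j+1)n_j\sim k.$$

Let $T=\lfloor(1-\delta)n/h\rfloor$ and $N=Th$. For each $1\le\ell\le T$ and each $j$, create $n_j$ slots with pickup token in block $\ell$ and delivery token in block $\min(\ell+j,T+2)$. Number the slots in order of their pickup blocks.

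Blocks $1,\dots,T+1$ have between $h$ and $2h$ tokens, with exactly $2h$ when $w^2<\ell\le T$. The last block has $(1+o(1))k$ tokens. The load and the number of earlier neighbors of a slot are at most $H$. Put $W=3wk$, which is $o(n/w)$. For large $n$, every chord has length at most $W$, every slot has at most $W$ neighbors, and the indices of neighbors differ by at most $W$.

Call a pattern *regular* if, in a route with this pattern, every arc set has at most one cluster with one piece and at most $2n/w^2$ clusters with two pieces.

**Proposition 7.** *For large $n$:*

*(i) this is a $(k/2,T)$-plan;*

*(ii) any $v$ disjoint pairs of positions are all chords with probability at most $e^{o(n)}(4k)^{-v}$;*

*(iii) the pattern is regular w.h.p.*

**Proof.** (i) For $\ell<\ell'\le T+1$ we have $m_{\ell\ell'}\le k/w^2$ and $b_\ell b_{\ell'}\ge h^2$. For $\ell'=T+2$ we have $m_{\ell\ell'}\le b_\ell$ and $b_{\ell'}\sim k$. This gives the first property.

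A closed interval with a chord starting in block $\ell$ contains all of block $\ell+1$. It then contains a chord starting in block $\ell+1$ if $\ell<T$, and one starting in block $\ell-1$ if $\ell>1$. So it contains chords starting in each of the blocks $1,\dots,T$. In particular it contains block 2, and any two closed intervals meet.

(ii) Every possible pattern has probability $\prod_{\ell<\ell'}m_{\ell\ell'}!\big/\prod_\ell b_\ell!$. All nonzero $m_{\ell\ell'}$ tend to infinity, so by Stirling's formula this is at most
$$e^{o(n)}\prod_{\text{slots}}\frac{e\,m_{\ell\ell'}}{b_\ell b_{\ell'}},$$
where $\ell,\ell'$ are the blocks of the slot. If $w^2<\ell\le T-w^2$ and $\ell'=\ell+j$, the factor is $(1+o(1))e^{1-j/w}/(4k)$. The mean of $j/w$ over these slots is $1+o(1)$. The other $o(n)$ slots have factors at most $2e/k$. Thus every pattern has probability at most $e^{o(n)}(4k)^{-N}$.

Deleting $v$ prescribed chords leaves a pattern of load at most $H$. By Proposition 1, at most $(4H)^{N-v}$ possible patterns contain them. Since $H\sim k$, (ii) follows.

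(iii) A cluster with one piece is a closed interval, so there is at most one. At most $n/w^2$ clusters have $w^2$ or more requests.

Consider a smaller cluster with two pieces. Each piece has fewer than $2w^2<h$ positions, so it contains no whole chord. The cluster contains an arc, so it has at least two chords, and both join the two pieces. Their left ends are within $2w^2$ of each other, and so are their right ends. By the bound with $\psi$ in the proof of Proposition 5, the expected number of such pairs of chords is $O(nw^4/k)=o(n/w^2)$. Markov's inequality gives (iii). □

A *configuration* $\sigma$ consists of orders of the blocks and a labeling. We also write $\sigma$ for its arc set. Let $\nu_0$ be the uniform distribution on configurations, and let $Q$ be the number of pairs of neighbors.

**Proposition 8.** *W.h.p., $I$ admits a distribution $\nu_I$ on clean configurations, with uniform block orders and rational probabilities, that is $C_\delta D/n$-spread and satisfies*
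$$\nu_I(\sigma)\le e^{o(n)}q^{-Q}\nu_0(\sigma).\tag{4}$$

**Proof.** Label the slots in order, each uniformly among the unused requests compatible with the labels of its earlier neighbors. Let slot $i$ have $h_i\le H$ earlier neighbors. Stop with failure at step $i$ if there are fewer than
$$(1-1/w)(n-i+1)q^{h_i}$$
choices. Since $q^H\to1/e$, this threshold is at least $\delta n/3$.

Expose only the pairs of $I$ that contain a used request. Fix $i$ and put $i_0=\max(0,i-W-1)$. After step $i_0$, the set $R_0$ of unused requests has at least $\delta n$ elements, and none of its pairs has been exposed. The earlier neighbors of slot $i$ will get their labels from $R_0$.

For $B\subseteq R_0$ with $|B|\le H$, the number of requests in $R_0\setminus B$ compatible with all of $B$ is binomial with mean $(|R_0|-|B|)q^{|B|}$. It falls below $1-1/(2w)$ times its mean with probability $\exp(-\Omega(n/w^2))$. The number of sets $B$ is at most
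$$(en/H)^H=\exp(O(nD^{-2}\ln D))=\exp(o(n/w^2)).$$
At most $W=o(n/w)$ requests are used between steps $i_0$ and $i$. Hence step $i$ fails with probability $\exp(-\Omega(n/w^2))$, and the whole procedure succeeds w.h.p.

So w.h.p. $I$ is such that the procedure succeeds with probability at least $1/2$. Define $\nu_I$ by conditioning on success and ordering the blocks independently. Multiplying the thresholds gives (4). Any $v$ slots get given labels with probability at most $2(3/(\delta n))^v$. Since $2n/k\le T$ for large $n$, Proposition 5 applies with $r=n$, $\kappa=k/2$ and $A=6/\delta$. Finally, $1/\sqrt{nk}=D/n$. □

### 6.5. Pairs of routes with many common arcs

Put $L=(1+\eta)D$. For configurations $\sigma,\sigma'$, let $f$ be the number of common arcs. Let $J$ be the number of pairs of requests that label neighbors in both.

**Proposition 9.** *For every $\sigma$ with a regular pattern,*
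$$\sum_{\sigma':\,f>\varepsilon n}\nu_0(\sigma')\,\frac{(4N)_f}{(4L)^f}\,q^{-J}\le e^{o(n)}(1+\eta)^{-\varepsilon n}.$$

**Proof.** Fix $F\subseteq\sigma$ with $f>\varepsilon n$ arcs, $v$ requests and $c=2v-f$ pieces. Let its clusters have $c_1,c_2,\dots$ pieces. We bound the contribution of the configurations $\sigma'$ with $\sigma\cap\sigma'=F$.

*Positions.* Chords have length at most $W$. Following a spanning tree of each cluster, we see that $F$ has at most $\prod_i2N(3W)^{c_i-1}$ possible placements. The chords of a given placement occur with probability at most $e^{o(n)}(4k)^{-v}$. Given the block orders, the $v$ slots concerned have the prescribed labels with probability $1/(n)_v\le1/(N)_v$.

*Conflicts.* Condition on these labels and expose the others in order. Write $J=\sum J_i$, charging each pair to its later slot in $\sigma'$. Always $J_i\le H$, so a prescribed slot contributes at most $q^{-H}=e^{1+o(1)}$ to $q^{-J}$. The label of any other slot is uniform on at least $\delta n$ requests, so the conditional mean of $J_i$ is at most $HW/(\delta n)$. By convexity, the conditional mean of $q^{-J_i}$ is at most
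$$1+(q^{-H}-1)W/(\delta n)=1+o(1).$$
The conditional mean of $q^{-J}$ is therefore at most $e^{v+o(n)}$.

*Factorials.* We have $(4N)_f\le(4N)_{2v}(2N)^{-c}$. The numbers $4(2N-i)^2/(N-i)$, $0\le i<N$, increase with $i$, and their product is at most $64^NN!$. Hence
$$\frac{(4N)_{2v}}{(N)_v}\le\prod_{i<v}\frac{4(2N-i)^2}{N-i}\le\big(64\,(N!)^{1/N}\big)^v\le e^{o(n)}\Big(\frac{64n}e\Big)^v.$$

Put $\zeta=6WL/N=O(w/D)$. Multiplying these bounds, the contribution of $F$ is at most
$$e^{o(n)}\Big(\frac n{kL^2}\Big)^v\prod_i4L\zeta^{\,c_i-1}.$$
Here $(n/(kL^2))^v=(1+\eta)^{-2v}\le(1+\eta)^{-\varepsilon n}$.

*Sum over $F$.* Since $D\ge e^{10w}$, a cluster with $c_i\ge3$ has factor $4L\zeta^{c_i-1}\le w^{-c_i}$ for large $n$. A cluster with two pieces has factor $O(w)$, and one with a single piece has factor $4L$. By regularity, the product is at most
$$4Lw\,(Cw^3)^{2n/w^2}w^{-c}=e^{o(n)}w^{-c}.$$
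The set $F$ is determined by the end positions in $\sigma$ of its nontrivial pieces, and there are at most $2c$ of these. Thus $\sum_Fw^{-c}\le(1+w^{-1/2})^{2N}=e^{o(n)}$. □

### 6.6. The sharp constant

**Proof of Theorem 1.** Propositions 2 and 6 give the first assertion. When $p\to0$ we have $q\lambda\sim p$, so only the sharp upper bound remains.

*Step 1: a second moment.* Call a configuration *cheap* if its $M=2N-1$ arcs cost at most $L$, and let $\rho$ be the probability of this event. A uniform point of the simplex $\{y\ge0,\ \sum y_i\le L\}$ has a coordinate above 1 with probability at most $M(1-1/L)^M=o(1)$. So $\rho\ge\frac12L^M/M!$.

If $\sigma,\sigma'$ share $f\ge1$ arcs, integrating over the total cost of those arcs gives
$$\Pr(\text{both cheap})\le\int_0^L\frac{y^{f-1}}{(f-1)!}\,\frac{(L-y)^{2M-2f}}{(M-f)!^2}\,dy=\frac{L^{2M-f}}{(2M-f)!}\binom{2M-2f}{M-f}.$$
Using $\binom{2M-2f}{M-f}\le4^{M-f}$ and $\binom{2M}M\ge4^M/(2M+1)$, we get
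$$\Pr(\text{both cheap})\le16N\rho^2\,\frac{(4N)_f}{(4L)^f}.\tag{5}$$

Define
$$\Phi(I)=\rho^{-2}\sum_{\sigma\text{ regular}}\ \sum_{\sigma':\,f>\varepsilon n}\nu_I(\sigma)\nu_I(\sigma')\Pr(\text{both cheap}),$$
with $\Phi(I)=0$ if Proposition 8 fails for $I$. Two configurations are both clean with probability $q^{2Q-J}$. By (4), (5) and Proposition 9, $\mathbb E\Phi(I)\le e^{-4\gamma n+o(n)}$, where $4\gamma=\varepsilon\ln(1+\eta)$. Thus w.h.p. $I$ satisfies Propositions 3 and 8, and $\Phi(I)\le e^{-2\gamma n}$. Fix such an $I$.

*Step 2: planting.* Let $\xi_1$ be a uniform cost vector, and draw $\sigma$ from $\nu_I$ independently. Obtain $\xi^*$ from $\xi_1$ by resampling the costs on $\sigma$, conditioned on $\sigma$ being cheap. The density of $\xi^*$ is
$$Z(\xi)=\rho^{-1}\nu_I\{\sigma':\ \sigma'\text{ is cheap under }\xi\}.$$
Consequently $\Pr(Z(\xi^*)\le e^{-\gamma n})\le e^{-\gamma n}$.

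Let $Z'$ be the part of $Z(\xi^*)$ that comes from configurations sharing more than $\varepsilon n$ arcs with $\sigma$. Then $\mathbb E[Z'\mathbf 1_{\sigma\text{ regular}}]=\Phi(I)$. By Proposition 7(iii) and Markov's inequality, w.h.p. $Z'\le e^{-\gamma n}<Z(\xi^*)$. In that case there is a clean $\sigma'$ with
$$|\sigma\cap\sigma'|\le\varepsilon n\qquad\text{and}\qquad\xi_1(\sigma'\setminus\sigma)\le L.\tag{6}$$

*Step 3: paying for the common arcs.* Call $\sigma$ *useful* for $\xi_1$ if a clean $\sigma'$ satisfying (6) exists. By Step 2, w.h.p. $\xi_1$ is such that the useful configurations have $\nu_I$-measure at least $1/2$. Fix such a $\xi_1$, and choose one $\sigma'$ for each useful $\sigma$.

Draw $\sigma$ from $\nu_I$ conditioned on being useful. The set $\sigma\cap\sigma'$ has at most $\varepsilon n$ arcs. It is contained in $\sigma$, so it is $2C_\delta D/n$-spread. Apply the spread theorem with a fresh cost vector $\xi_2$. It yields a pair $\sigma,\sigma'$ whose common arcs have $\xi_2$-cost $Y_2$, where $\mathbb EY_2\le2KC_\delta\varepsilon D$.

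*Step 4: the remaining requests.* The route $\sigma'$ misses $n-N\le2\delta n$ requests. With a third cost vector $\xi_3$, Proposition 6 serves them at cost $Y_3$, where $\mathbb EY_3\le(C\sqrt\delta+o(1))D$ and $C$ does not depend on $\delta$. Splitting with shares $1-2\eta,\eta,\eta$ gives
$$\mathrm{OPT}\le\frac{1+\eta}{1-2\eta}\,D+\frac{Y_2+Y_3}\eta+O(1).$$
Given $\eta$ and any $\tau>0$, choose first $\delta$ and then $\varepsilon$ so that $\mathbb E(Y_2+Y_3)\le\tau\eta^2D$ for large $n$. The middle term then exceeds $\eta D$ with probability at most $\tau$. Since $\tau$ and $\eta$ are arbitrary, $\mathrm{OPT}\sim D$. □

## 7. Conclusions

We have determined the order of the optimal cost in both random families, for every density with $np\to\infty$ and $p$ bounded away from 1. Coloring governs dense Euclidean instances, where the coloring inequalities are asymptotically exact for $p=n^{-o(1)}$. This agrees with their observed effectiveness, although the theorem concerns the whole family and does not give an efficient way to separate it. With independent costs, the optimum is governed by the number of feasible routes.

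Two leading constants remain undetermined: that of the random cost model for fixed $p$, and that of the Euclidean model for $np^3=O(1)$. Proposition 2 gives explicit lower bounds for both.
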